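\documentclass[a4paper,11pt]{article}

\usepackage[left=3cm,top=3cm,right=3cm,bottom=4cm]{geometry}
\usepackage{booktabs}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bka}{\boldsymbol{\kappa}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
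\newtheorem{proposition}{Proposition}

\title{Accuracy of the Fluid Approximation for a Call Center Model with Redials and Reconnects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call volumes in centers with redials and reconnects can be predicted by a fluid model, which is known to describe the system on bounded time intervals as its size $n$ grows. We determine how accurate this prediction is, and improve it, uniformly over all times. We assume exponential service and patience times, return probabilities below one, and Poisson fresh calls whose rate is bounded above and away from zero. The staffing function is arbitrary, and the times until a redial or reconnect may have any distributions with finite mean. We prove a concentration bound around the fluid path. We then construct a Gaussian-driven refinement that gives the expected state, and the distribution of the number of calls waiting or in service, to within $O(\log n)$ customers at every load, including critical load. For exponential return times, piecewise constant parameters and a non-critical initial state, we show that the largest error of the fluid model in the expected state is either exponentially small or of exact order $1$, $n^{1/4}$, $n^{1/3}$ or $n^{1/2}$. All five cases occur. In the three middle cases we compute the leading term, and in the order-one case an explicit correction reduces the error to $O(n^{-1/2}\log^{3/2}n)$ customers.
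\end{abstract}

\section{Introduction}

Part of the traffic that a call center receives is generated by the center itself. A caller who gives up waiting may try again (a redial), and a caller who has been served may come back with another question (a reconnect). Both effects are visible in real data, see \citet{dingkoole}. The total call volume therefore depends on the staffing plan, and it has to be computed from a model before the plan can be evaluated.

\citet{ding} propose a Markovian model with two orbits for this purpose. Their main theorem states that, when the arrival rate and the number of agents are multiplied by $n$, the state divided by $n$ converges on bounded time intervals to the solution of three differential equations. They use this solution in place of the expected state. The theorem gives no error estimate, and their simulations show that the error varies a great deal: for the redial orbit it is $1.9\%$ at load $1.2$ and $92.5\%$ at load $1.01$ (Table~1 of the 2013 arXiv version).

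The question of this paper is by how many customers the fluid model is wrong, and what should be added to it. We keep Poisson fresh calls and exponential service and patience times. We allow arbitrary staffing, any arrival rate that is bounded above and away from zero, and general orbit times with finite means; the return probabilities are less than one. Theorem~\ref{th:fluid} is a quantitative fluid limit whose constants do not depend on time. Theorem~\ref{th:gauss} gives a refinement with an error of $O(\log n)$ customers, uniformly in time and in the staffing function. Theorem~\ref{th:bias} bounds the error of the fluid model in the mean from above and from below, in terms of the time spent near critical load, and gives a deterministic correction. Theorem~\ref{th:five} returns to the multiple-interval Markov model of \citet{ding}, started off the critical level. There the error is exponentially small or of exact order $1$, $n^{1/4}$, $n^{1/3}$ or $n^{1/2}$, and the fluid path tells which.

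Limit theorems for such systems have a long history. \citet{kurtz} couples density dependent Markov chains with diffusions to within $O(\log n)$ on bounded intervals. \citet{mmr} prove fluid and diffusion limits for time-varying Markovian service networks with non-smooth rates. Their class contains the model of \citet{ding}, and their limits describe it on the scales $n$ and $\sqrt n$; see also \citet{mmrsr} for retrials and \citet{yomtov} for returns after service. For non-exponential distributions, \citet{kangramanan} and \citet{kang} prove fluid limits, the latter with retrials, and \citet{liuwhitt} prove a Gaussian limit for a queue that alternates between underload and overload. These results concern bounded intervals. \citet{prodhomme} extends Gaussian coupling to long intervals for time-homogeneous chains with smooth rates and a stable equilibrium. \citet{gurvich} and \citet{bravermandai} bound the error of diffusion models for Markovian queues in steady state, and \citet{besancon} obtain rates in functional central limit theorems by Stein's method. Theorem~\ref{th:gauss} reaches the logarithmic accuracy of Kurtz's theorem, for the means and the marginal law of the number of calls, without the Markov property and without a bound on time.

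The error in the mean has been studied from two sides. For smooth drifts, \citet{gast} shows that it is $O(1)$, and \citet{gastvanhoudt} compute the leading term in steady state. Their smoothness assumption fails where the number of calls equals the number of agents, and in our model all of the error is produced there. For many-server queues in steady state, \citet{bassamboo} show that the fluid error stays bounded in overload. In the time-varying case, \citet{kogautam} trace the error to the non-smooth rates and propose to average these rates against a Gaussian density; \citet{masseypender} develop this further. These closures are supported by numerical experiments. The correction in Theorem~\ref{th:bias} uses the same averaging idea and comes with an error bound. To our knowledge, Theorems~\ref{th:gauss}--\ref{th:five} are new.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:fluid} presents the fluid limit and its refinements for general orbit times. Section~\ref{sec:accuracy} gives the exact errors in the Markov model, first for one interval and then for several. All proofs are in the appendices.

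\section{Model description}\label{sec:model}

In the $n$-th system, $n\ge2$, fresh calls form a Poisson process of rate $n\lambda(t)$, and $ns(t)$ agents are at work at time $t$. We call the agents and their queue the \emph{station}. Service times are exponential with rate $\mu>0$, and each waiting customer abandons at rate $\theta>0$. The state
\[
\bZ^{(n)}(t)=\big(Z^{(n)}_Q(t),Z^{(n)}_{RD}(t),Z^{(n)}_{RC}(t)\big)^T
\]
lists the numbers of customers at the station, in the redial orbit and in the reconnect orbit. The index $j$ always runs over $\{RD,RC\}$. We call an abandonment a departure of type $RD$ and a service completion a departure of type $RC$. Departures of type $j$ occur at rate $nr_j(t,Z_Q^{(n)}(t)/n)$, where
\[
r_{RD}(t,x)=\theta\,(x-s(t))^+,\qquad r_{RC}(t,x)=\mu\min\{x,s(t)\}.
\]
Thus a call that loses its agent through a drop in staffing rejoins the queue. The rates make sense whether or not $ns(t)$ is an integer.

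After a departure of type $j$ the customer enters orbit $j$ with probability $p_j$, where $p_{RD}=p$ and $p_{RC}=q$, and otherwise leaves for good. A stay in orbit $j$ has distribution function $F_j$ and ends with a return to the station. A customer who is in orbit $j$ at time $0$ returns after a time $\Gamma_j^0$ with distribution function $F_j^0$. All these choices and times are independent. We assume the following throughout.
\begin{enumerate}[({A}1)]
\item The functions $\lambda$ and $s$ are measurable, $s\ge0$, and $0<\lambda_*\le\lambda(t)\le\lambda^*<\infty$.
\item We have $0<p<1$ and $0\le q<1$. Each $F_j$ has a finite mean and $F_j(0)=0$.
\item The initial state $\bZ^{(n)}(0)=n\bz(0)$ is deterministic, and each $F_j^0$ has a bounded density.
\end{enumerate}
The model of \citet{ding} is the case where $\lambda$ and $s$ are piecewise constant and $F_j=F_j^0$ is exponential with rate $\delta_j$.

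We write $|\cdot|$ for the $\ell^1$ norm on $\mathbb R^3$, $\be_Q,\be_{RD},\be_{RC}$ for the unit vectors, and $\cN$ for a standard normal variable. The positive constants $C$ and $c$ may change from line to line. They depend only on $\mu,\theta,p,q,F_j,F_j^0,\lambda_*,\lambda^*$ and an upper bound for $|\bz(0)|$. In particular, they do not depend on $n$, on time or on $s(\cdot)$.

\section{Fluid limit and refined approximations}\label{sec:fluid}

\subsection{Fluid limit}

Replacing every flow by its rate gives the fluid equations
\begin{align}
z_Q(t)&=z_Q(0)+\int_0^t\lambda(u)\,du+\sum_jz_j(0)F_j^0(t)\nonumber\\
&\qquad-\sum_j\int_0^t\big(1-p_jF_j(t-u)\big)\,r_j(u,z_Q(u))\,du,\label{eq:fq}\\
z_j(t)&=z_j(0)\big(1-F_j^0(t)\big)+p_j\int_0^t\big(1-F_j(t-u)\big)\,r_j(u,z_Q(u))\,du.\label{eq:fj}
\end{align}
For exponential orbit times they are equivalent to the equations of \citet{ding}. We put
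\[
\bxi^{(n)}(t):=\bZ^{(n)}(t)-n\bz(t),\qquad d(t):=z_Q(t)-s(t).
\]
The fluid model is overloaded, critical or underloaded at time $t$ according to the sign of $d(t)$.

A small perturbation of the fluid model moves like the following \emph{tagged customer}. While at the station at time $u$, this customer abandons at rate $\theta$ if $d(u)>0$ and completes service at rate $\mu$ if $d(u)\le0$. After a departure the customer follows the rules of Section~\ref{sec:model}. Let $\bP(t,u)\in\mathbb R^3$ list the probabilities of being at the station and in the two orbits at time $t$, for a start at the station at time $u$. We set $\bP(t,u)=0$ for $t<u\le\infty$. Let $\mathbf O_j(t,u)$ be the same vector for a customer who makes a departure of type $j$ at time $u$. For $u\le t$ define
\begin{equation}\label{eq:kappa}
\bka(t,u):=\theta\big(\mathbf O_{RD}(t,u)-\bP(t,u)\big)-\mu\big(\mathbf O_{RC}(t,u)-\bP(t,u)\big).
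\end{equation}
This is the effect at time $t$ of having one customer waiting instead of in service at time $u$. Finally, let
\begin{equation}\label{eq:phi}
\varphi^{(n)}_u(x):=\begin{cases}(x-n|d(u)|)^+,&d(u)\le0,\\ (-x-n|d(u)|)^+,&d(u)>0.\end{cases}
\end{equation}
It measures how far a deviation $x$ carries the system to the other side of the critical level.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item Equations \eqref{eq:fq}--\eqref{eq:fj} have a unique locally bounded solution. It is nonnegative, bounded by $C$ and Lipschitz with constant $C$. If $\tilde\bz$ is the solution for the initial state $\tilde\bz(0)$ and the staffing function $\tilde s$, then
\[
\sup_t|\bz(t)-\tilde\bz(t)|\le C|\bz(0)-\tilde\bz(0)|+C\sup_t|s(t)-\tilde s(t)|.
\]
If $s=\tilde s$, then $\bz(t)-\tilde\bz(t)\to0$ as $t\to\infty$.
\item There is a process $\bX^{(n)}$ with mean zero, given by \eqref{eq:X} below, such that
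\begin{equation}\label{eq:decomp}
\bxi^{(n)}(t)=\bX^{(n)}(t)+\int_0^t\bka(t,u)\,\varphi^{(n)}_u\big(\xi^{(n)}_Q(u)\big)\,du.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix A.2.
\end{proof}

\begin{theorem}\label{th:fluid}
Under (A1)--(A3), for all $x\ge0$ and $T\ge0$,
\begin{align}
\sup_{t\ge0}\,\p\big(|\bxi^{(n)}(t)|\ge x\big)&\le C\exp\big(-c\min\{x^2/n,\,x\}\big),\label{eq:tail}\\
\p\Big(\sup_{t\le T}|\bxi^{(n)}(t)|\ge x\Big)&\le Cn(1+T)\exp\big(-c\min\{x^2/n,\,x\}\big).\label{eq:suptail}
\end{align}
\end{theorem}
\begin{proof}
The proof is in Appendix A.3.
\end{proof}

Random initial states are handled by conditioning and Lemma~\ref{lem:basic}(a). If $\bZ^{(n)}(0)/n\to\bz(0)$ in probability, then $\bZ^{(n)}/n-\bz\to0$ in probability, uniformly on $[0,T_n]$, whenever $\log(1+T_n)=o(n)$. On a fixed interval the proof also works for all $p,q\in[0,1]$, so Theorem~1 of \citet{ding} is included.

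\subsection{A refinement for all loads}

We now replace the noise in \eqref{eq:decomp} by a Gaussian process and keep the non-smooth term. Let $\nu_j$ be the law on $(0,\infty]$ of the time until return after a departure of type $j$. It equals $p_jF_j$ on $(0,\infty)$ and has mass $1-p_j$ at $\infty$. For a bounded measurable $f$ with bounded support, and $f(\infty):=0$, put
\begin{align*}
\cV(f):={}&\int_0^\infty f(u)^2\lambda(u)\,du+\sum_jz_j(0)\Var f(\Gamma_j^0)\\
&+\sum_j\int_0^\infty\!\!\int\big(f(u+y)-f(u)\big)^2\,\nu_j(dy)\,r_j(u,z_Q(u))\,du.
\end{align*}
Let $W(f)$ be a centered Gaussian family, linear in $f$, with $\Var W(f)=\cV(f)$, and set
\[
G(t):=W\big(P_Q(t,\cdot)\big),\qquad\sigma^2(t):=\Var G(t).
\]
We take a continuous version of $G$ (see Appendix A.4) and let $Y^{(n)}$ be the unique locally bounded solution of
\begin{equation}\label{eq:Y}
Y^{(n)}(t)=\sqrt n\,G(t)+\int_0^t\kappa_Q(t,u)\,\varphi_u^{(n)}\big(Y^{(n)}(u)\big)\,du.
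\end{equation}

\begin{theorem}\label{th:gauss}
Under (A1)--(A3), for all $t\ge0$ and all $1$-Lipschitz $f:\mathbb R\to\mathbb R$,
\begin{gather*}
\big|\E f\big(Z_Q^{(n)}(t)\big)-\E f\big(nz_Q(t)+Y^{(n)}(t)\big)\big|\le C\log n,\\
\Big|\E\bZ^{(n)}(t)-n\bz(t)-\int_0^t\bka(t,u)\,\E\varphi_u^{(n)}\big(Y^{(n)}(u)\big)\,du\Big|\le C\log n.
\end{gather*}
\end{theorem}
\begin{proof}
The proof is in Appendix A.4.
\end{proof}

The fluid path may stay at the critical level or cross it infinitely often. Since $C$ does not depend on $s(\cdot)$, the staffing may also depend on $n$, as it does under square-root staffing.

\subsection{A deterministic correction}

The largest error of the fluid model in the mean is
\[
\cE_n:=\sup_{t\ge0}\big|\E\bZ^{(n)}(t)-n\bz(t)\big|.
\]
We compare it with the time that the fluid path spends near the critical level,
\[
\cT(\epsilon,t_0):=\sup_{t\ge t_0}\ \mathrm{Leb}\{u\in[t,t+1]:|d(u)|\le\epsilon\}.
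\]
When this time is short, $\xi_Q^{(n)}(u)$ can be replaced by $\sqrt n\,G(u)$ on the right of \eqref{eq:decomp}. This leads to the correction
\begin{equation}\label{eq:R}
\bR^{(n)}(t):=\int_0^t\bka(t,u)\,g_n(u)\,du,\qquad g_n(u):=\E\big(\sqrt n\,\sigma(u)\,\cN-n|d(u)|\big)^+,
\end{equation}
whose error we denote by $\cE_n^*:=\sup_{t\ge0}|\E\bZ^{(n)}(t)-n\bz(t)-\bR^{(n)}(t)|$.

\begin{theorem}\label{th:bias}
Under (A1)--(A3),
\begin{align}
\cE_n&\le C\sqrt n\,\sup_{t\ge0}\int_t^{t+1}\exp\big(-cn\min\{d(u)^2,|d(u)|\}\big)\,du,\label{eq:upper}\\
\cE_n^*&\le C(\cE_n+\log n)\,\cT\big(C\sqrt{(\log n)/n},\,0\big)+C/n.\label{eq:corr}
\end{align}
For each $t_0>0$ there are $c_0>0$ and $n_0$, depending only on $t_0$ and the same quantities as $C$, such that
\begin{equation}\label{eq:lower}
\cE_n\ge c_0\sqrt n\;\cT(n^{-1/2},t_0),\qquad n\ge n_0.
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix A.5.
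\end{proof}

\section{Accuracy of the fluid limit in the Markov model}\label{sec:accuracy}

In this section $F_j=F_j^0$ is exponential with rate $\delta_j$. The data $\lambda$, $s$ and $\bz(0)$ are fixed, and $n\to\infty$ through the values for which $n\bz(0)$ is an integer vector. Constants implied by $O(\cdot)$ and $\asymp$ may depend on all these data. The expected total arrival rate is $n\lambda(t)+\sum_j\delta_j\E Z_j^{(n)}(t)$, so our expansions apply to it as well.

All ingredients of \eqref{eq:R} now solve linear differential equations. With $b_0(t):=\ind\{d(t)>0\}$, let
\[
A(t):=\begin{pmatrix}-\theta b_0(t)-\mu(1-b_0(t))&\delta_{RD}&\delta_{RC}\\ p\theta b_0(t)&-\delta_{RD}&0\\ q\mu(1-b_0(t))&0&-\delta_{RC}\end{pmatrix},\qquad
\bv:=\begin{pmatrix}\mu-\theta\\ p\theta\\ -q\mu\end{pmatrix},
\]
and let $\partial_t\Phi(t,u)=A(t)\Phi(t,u)$ with $\Phi(u,u)=I$. We check in Appendix A.6 that
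\begin{equation}\label{eq:markov}
\bka(t,u)=\Phi(t,u)\bv,\qquad\sigma^2(t)=\Sigma_{QQ}(t),
\end{equation}
where $\Sigma'=A\Sigma+\Sigma A^T+B$, $\Sigma(0)=0$, and, with $r_j=r_j(t,z_Q(t))$,
\[
B=\Big(\lambda+\sum_j(1-p_j)r_j\Big)\be_Q\be_Q^T+\sum_j(p_jr_j+\delta_jz_j)(\be_Q-\be_j)(\be_Q-\be_j)^T.
\]
In particular, $\bR^{(n)}$ solves $\bR'=A\bR+g_n\bv$ with $\bR(0)=0$.

\subsection{Accuracy for a single interval}

Let $\lambda$ and $s>0$ be constant, and let $\hat\rho:=\lambda/((1-q)\mu s)$ be the load. The single-interval experiments of \citet{ding} start empty and have $\hat\rho>1$.

\begin{proposition}\label{prop:single}
If $\bz(0)=0$ and $\hat\rho>1$, then $z_Q$ equals $s$ at exactly one time $\tau$, and $z_Q'(\tau)>0$. We have $\cE_n\asymp1$ and $\cE_n^*=O(n^{-1/2}\log^{3/2}n)$, and for $t>\tau$,
\[
\lim_{n\to\infty}\big(\E\bZ^{(n)}(t)-n\bz(t)\big)=\frac{s}{2z_Q'(\tau)}\,\Phi(t,\tau)\bv.
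\]
\end{proposition}
\begin{proof}
The proof is in Appendix A.6.
\end{proof}

Theorem~\ref{th:bias} indicates when a system is large enough for this regime: the long-run gap $n|d|$ should exceed $\sqrt n$. In the two experiments quoted in the introduction, the gap is $1.6$ customers with $176$ agents at load $1.01$, and $26.8$ customers with $148$ agents at load $1.2$.

\subsection{Accuracy for multiple intervals}

Let $0=t_0<t_1<\dots<t_m=\infty$. On $[t_{i-1},t_i)$ let $\lambda=\lambda_i>0$ and $s=s_i>0$, and put $\hat\rho_i:=\lambda_i/((1-q)\mu s_i)$. We say that the fluid path \emph{lingers} if $d$ vanishes on an interval of positive length or if $\hat\rho_m=1$.

A \emph{contact} is a time $\tau>0$ together with a sign $\pm$ such that $d(\tau\pm w)\to0$ as $w\downarrow0$. It has \emph{order} $k$ and \emph{coefficient} $a>0$ if $|d(\tau\pm w)|\sim aw^k$. A zero of $d$ inside an interval counts as two contacts, one from each side. A jump of $s$ from one side of $z_Q$ strictly to the other is not a contact.

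\begin{theorem}\label{th:five}
Consider the multiple-interval Markov model under (A1)--(A3), with $z_Q(0)\ne s_1$.
\begin{enumerate}[(a)]
\item If the fluid path lingers, then $\cE_n\asymp\sqrt n$. This requires $\hat\rho_i=1$ for some $i$.
\item Otherwise there are finitely many contacts, each of order $1$, $2$ or $3$. If there are none, $\cE_n$ is exponentially small in $n$. If the largest order is $K$, then
\[
\cE_n\asymp n^{\frac{K-1}{2K}},\qquad
\cE_n^*=O\Big(\big(n^{\frac{K-1}{2K}}+\log n\big)\Big(\frac{\log n}{n}\Big)^{\frac1{2K}}\Big),
\]
and for every $t$ that is not the time of a contact,
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\frac{\E\bZ^{(n)}(t)-n\bz(t)}{n^{(K-1)/(2K)}}
=\frac{K\,\E|\cN|^{1+1/K}}{2(K+1)}\sum\frac{\sigma(\tau)^{1+1/K}}{a^{1/K}}\,\Phi(t,\tau)\bv.
\end{equation}
The sum runs over the contacts of order $K$ with $\tau<t$.
\item If $q>0$, $\delta_{RD}>\delta_{RC}$ and $p\theta\delta_{RD}>q\mu\delta_{RC}$, then each of the five cases occurs for some choice of $\lambda_i,s_i,t_i$ with $m\le2$ and $\bz(0)=0$.
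\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix A.6.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Fluid path & Order of $\cE_n$ & Error after refinement\\
\midrule
no lingering, no contact & exponentially small & none needed\\
$K=1$ & $1$ & $O(n^{-1/2}\log^{3/2}n)$, using \eqref{eq:R}\\
$K=2$ & $n^{1/4}$ & $O(\log^{1/4}n)$, using \eqref{eq:R}\\
$K=3$ & $n^{1/3}$ & $O(\log n)$, using \eqref{eq:Y}\\
lingering & $n^{1/2}$ & $O(\log n)$, using \eqref{eq:Y}\\
\bottomrule
\end{tabular}
\caption{Errors in the expected state, in numbers of customers, uniformly over $t\ge0$.}
\label{tab:orders}
\end{table}

Table~\ref{tab:orders} combines Theorems~\ref{th:gauss} and~\ref{th:five}. The conditions in (c) hold for the parameters used by \citet{ding}, namely $\mu=1/4$, $\theta=p=1/2$, $q=0.1$, $\delta_{RD}=0.05$ and $\delta_{RC}=0.01$.

The orders of $\cE_n$ are the same if staffing is rounded, that is, if $s$ is replaced by $\lceil ns\rceil/n$ in the system and in its fluid model. Indeed, this changes $d$ by $O(1/n)$ by Lemma~\ref{lem:basic}(a), which does not affect the orders of \eqref{eq:upper} and \eqref{eq:lower}.

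\section{Conclusion}

The fluid model misses the expected state only because the stochastic system can be on the other side of the critical level. Equation \eqref{eq:decomp} makes this exact. For general orbit times and arbitrary staffing it yields a refinement with logarithmic error at all times. For the multiple-interval Markov model started off the critical level it yields the exact order of the fluid error.

Several questions remain. We do not know whether the factor $\log n$ in Theorem~\ref{th:gauss} can be removed. Our constants are not uniform as $p$ or $q$ tends to one, or as $\lambda_*$ tends to zero. The tagged customer argument uses exponential service and patience times, and other distributions would need a different stability estimate.

\section*{Appendices}

\subsection*{Appendix A.1: Notations}

We drop the superscript $(n)$. Let $L$ be a sum of a geometric number of independent terms, the number exceeding $k\ge0$ with probability $\max\{p,q\}^k$. Each term is the sum of three independent variables: an exponential one with rate $\min\{\mu,\theta\}$, one with law $F_{RD}$ and one with law $F_{RC}$. Put
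\[
h(t):=\p(L>t).
\]
This function is nonincreasing, $h(0)=1$, and $\int_0^\infty h=\E L\le C$. Consequently, for $f\ge0$,
\begin{equation}\label{eq:window}
\int_0^th(t-u)f(u)\,du\le C\sup_{r\ge0}\int_r^{r+1}f(u)\,du.
\end{equation}

We record a departure as a point $(u,y)$, where $u$ is its time and $y\in(0,\infty]$ is the time until return. Let $\pi$ be a signed measure on $[0,\infty)$ and let $D_j$ be signed measures on $[0,\infty)\times(0,\infty]$, all finite on bounded time intervals. The state produced by the arrivals $\pi$ and the departures $D=(D_j)$ is $\bx=\cF(\pi,D)$, where
\[
x_Q(t)=\pi[0,t]-\sum_jD_j\{u\le t<u+y\},\qquad x_j(t)=D_j\{u\le t<u+y<\infty\}.
\]
Let $\Pi$ be the point process of fresh calls and $N_j$ that of departures of type $j$. We treat a customer who starts in orbit $j$ as arriving and departing at time $0$, with mark $\Gamma_j^0$. Writing $\iota_0$ for the unit mass at time $0$, we have
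\begin{align*}
\bZ&=\cF\big(n|\bz(0)|\iota_0+\Pi,\ (N_j)\big),\\
\bz&=\cF\big(|\bz(0)|\iota_0+\lambda\,du,\ (z_j(0)\iota_0\otimes F_j^0+r_j(u,z_Q(u))\,du\otimes\nu_j)\big).
\end{align*}
The second line restates \eqref{eq:fq}--\eqref{eq:fj}. Define the centered measures
\[
M_0:=\Pi-n\lambda\,du,\qquad M_j:=N_j-nz_j(0)\iota_0\otimes F_j^0-nr_j(u,Z_Q(u)/n)\,du\otimes\nu_j.
\]
We use the filtration in which a mark is revealed at its departure time. On $u>0$ the measures $M_0,M_j$ are compensated point processes without common jumps. Their parts at $u=0$ are centered sums over at most $Cn$ independent marks. Since $|\bZ(t)|\le n|\bz(0)|+\Pi[0,t]$, the state has all exponential moments on bounded intervals.

For a measurable $b:[0,\infty)\to[0,1]$ put $c^b_{RD}=\theta b$ and $c^b_{RC}=\mu(1-b)$. Define $\bP^b,\mathbf O_j^b,\bka^b$ as in Section~\ref{sec:fluid}, for a tagged customer who makes departures of type $j$ at rate $c_j^b(u)$. Let
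\[
\bk_j^b(t,u,y):=\bP^b(t,u+y)-\bP^b(t,u)+\be_j\ind\{u\le t<u+y<\infty\},
\]
so that $\int\bk_j^b(t,u,y)\,\nu_j(dy)=\mathbf O_j^b(t,u)-\bP^b(t,u)$. We omit the superscript when $b=b_0=\ind\{d>0\}$. For every $b$, the remaining time in the system, counted from a moment at the station or from a departure, is stochastically at most $L$. Hence, for $u\le t$,
\begin{equation}\label{eq:kernels}
\begin{gathered}
|\bP^b(t,u)|\le h(t-u),\qquad|\mathbf O_j^b(t,u)|\le h(t-u),\qquad|\bka^b(t,u)|\le Ch(t-u),\\
|\bk_j^b(t,u,y)|\le2,\qquad\int|\bk_j^b(t,u,y)|\,\nu_j(dy)\le2h(t-u).
\end{gathered}
\end{equation}
The tagged customer plays the role of a second-class particle in an attractive particle system.

\subsection*{Appendix A.2: Proof of Lemma~\ref{lem:basic}}

We first solve the linear version of the flow equations.

\begin{lemma}\label{lem:linear}
For any $b$ and any signed measures $\pi,\pi_j$ as above, the equation
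\begin{equation}\label{eq:linear}
\bx=\cF\big(\pi,\ (\pi_j+c_j^b(u)x_Q(u)\,du\otimes\nu_j)\big)
\end{equation}
has a unique locally bounded solution, namely
\[
\bx(t)=\int\bP^b(t,u)\,\pi(du)+\sum_j\int\bk_j^b(t,u,y)\,\pi_j(du,dy).
\]
In particular, if $\pi=0$, $\pi_{RD}=\theta f\,du\otimes\nu_{RD}$ and $\pi_{RC}=-\mu f\,du\otimes\nu_{RC}$, then $\bx(t)=\int_0^t\bka^b(t,u)f(u)\,du$.
\end{lemma}

\begin{proof}
Uniqueness follows from Gronwall's inequality for $x_Q$. If $\pi$ is a unit mass at $u$ and $\pi_j=0$, then \eqref{eq:linear} for $\bx=\bP^b(\cdot,u)$ is the expectation of the flow equations of the tagged customer. A unit mass of $\pi_j$ at $(u,y)$ enters the equation for $x_Q$ in the same way as a mass $-1$ of $\pi$ at $u$ and a mass $+1$ at $u+y$. It also adds $\ind\{u\le t<u+y<\infty\}$ to $x_j$. Its solution is therefore $\bk_j^b(\cdot,u,y)$. The general case follows by linearity and Fubini's theorem.
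\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) Equation \eqref{eq:fq} is a Volterra equation with a bounded kernel and a Lipschitz nonlinearity. It has a unique locally bounded solution by Picard iteration, and \eqref{eq:fj} then determines $z_j$. We have $r_j(u,z_Q(u))=c_j^b(u)z_Q(u)$ with $b=(z_Q-s)^+/z_Q$, where $b=0$ if $z_Q\le0$. Lemma~\ref{lem:linear} writes $\bz(t)$ as $\int_0^t\bP^b(t,u)\lambda(u)\,du$ plus a nonnegative vector of norm at most $|\bz(0)|$. So $\bz\ge0$ and $|\bz|\le C$. The fluid departure rates are therefore bounded. The return rates are their convolutions with $\nu_j$, plus the bounded densities of $z_j(0)F_j^0$, so they are bounded too. Hence $\bz$ is Lipschitz.

For real $x,x'$, let $b(u)\in[0,1]$ be the difference quotient of $(\cdot-s(u))^+$ between $x$ and $x'$, or $0$ if $x=x'$. Then $r_j(u,x)-r_j(u,x')=c_j^b(u)(x-x')$ for both $j$. Thus $\bz-\tilde\bz$ solves \eqref{eq:linear} for some $b$. The inputs consist of masses at time $0$, with finite marks and total variation at most $C|\bz(0)-\tilde\bz(0)|$, and of terms $f_j\,du\otimes\nu_j$ with $|f_j|\le C|s-\tilde s|$. The last two claims follow from Lemma~\ref{lem:linear}, \eqref{eq:kernels} and dominated convergence.

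(b) Definition \eqref{eq:phi} is equivalent to
\begin{equation}\label{eq:phi2}
\varphi_u(x)=(nd(u)+x)^+-(nd(u))^+-b_0(u)x.
\end{equation}
The departure rates of the system therefore exceed $n$ times those of the fluid model by
\begin{equation}\label{eq:ratediff}
\theta b_0\xi_Q+\theta\varphi_u(\xi_Q)\quad\text{for type }RD,\qquad\mu(1-b_0)\xi_Q-\mu\varphi_u(\xi_Q)\quad\text{for type }RC.
\end{equation}
Subtract the flow equations of $n\bz$ from those of $\bZ$ and apply Lemma~\ref{lem:linear} with $b=b_0$ to each path. This gives \eqref{eq:decomp} with
\begin{equation}\label{eq:X}
\bX(t):=\int\bP(t,u)\,M_0(du)+\sum_j\int\bk_j(t,u,y)\,M_j(du,dy).
\end{equation}
The integrands are deterministic and bounded, so $\E\bX(t)=0$.
\end{proof}

Gronwall's inequality applied to \eqref{eq:decomp} would give constants that grow with $t$. The next lemma avoids this.

\begin{lemma}\label{lem:lip}
For each locally bounded measurable $x$, the equation
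\[
y(t)=x(t)+\int_0^t\kappa_Q(t,u)\varphi_u(y(u))\,du
\]
has a unique locally bounded solution. If $\tilde y$ corresponds to $\tilde x$, then
\[
\Big|\int_0^t\bka(t,u)\big(\varphi_u(y(u))-\varphi_u(\tilde y(u))\big)\,du\Big|\le C\int_0^th(t-u)|x(u)-\tilde x(u)|\,du.
\]
\end{lemma}

\begin{proof}
Existence and uniqueness follow by Picard iteration. Let $\mathbf I(t)$ be the integral on the left, so that $y-\tilde y=I_Q+x-\tilde x$. By \eqref{eq:phi2} there is a measurable $b$ with values in $[0,1]$ such that
\[
f(u):=\varphi_u(y(u))-\varphi_u(\tilde y(u))=(b(u)-b_0(u))(y(u)-\tilde y(u)).
\]
By Lemma~\ref{lem:linear}, $\mathbf I=\cF(0,D)$, where $D_{RD}$ and $D_{RC}$ have the densities $\theta(b_0I_Q+f)$ and $\mu((1-b_0)I_Q-f)$ with respect to $du\otimes\nu_j$. With $\tilde f=(b-b_0)(x-\tilde x)$, these densities equal $\theta(bI_Q+\tilde f)$ and $\mu((1-b)I_Q-\tilde f)$. Lemma~\ref{lem:linear}, now applied with $b$, gives $\mathbf I(t)=\int_0^t\bka^b(t,u)\tilde f(u)\,du$. We conclude by \eqref{eq:kernels}.
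\end{proof}

\subsection*{Appendix A.3: Proof of Theorem~\ref{th:fluid}}

\begin{proof}
Lemma~\ref{lem:lip} with $x=X_Q$ and $\tilde x=\tilde y=0$ gives
\begin{equation}\label{eq:path}
|\bxi(t)|\le|\bX(t)|+C\int_0^th(t-u)|\bX(u)|\,du.
\end{equation}
Fix $T$ and put $m_T(\eta):=\sup_{t\le T}\E e^{\eta|\bxi(t)|}<\infty$. Let $t\le T$ and $|\eta|\le1$, and let $X_i$ be a coordinate of $\bX$. All event rates are at most $C(n+|\bxi(u)|)$. In \eqref{eq:X} we apply the exponential supermartingale of a point process to the part $u>0$, and Hoeffding's lemma to the part $u=0$. By \eqref{eq:kernels} and the bound $e^x-1-x\le Cx^2$ for $|x|\le4$, this yields
\[
\E\exp\Big(2\eta X_i(t)-C\eta^2\int_0^th(t-u)|\bxi(u)|\,du\Big)\le e^{Cn\eta^2}.
\]
The Cauchy--Schwarz inequality, followed by Jensen's inequality in $u$, gives
\[
\E e^{\eta X_i(t)}\le e^{Cn\eta^2}m_T(C\eta^2)^{1/2}.
\]
Now use \eqref{eq:path}, Jensen's inequality again, and $e^{\eta|\bX|}\le\sum_{i,\pm}e^{\pm3\eta X_i}$. For a small constant $\eta_0>0$ and $0\le\eta\le\eta_0$ we obtain
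\[
m_T(\eta)\le6e^{Cn\eta^2}m_T(C\eta^2)^{1/2}\le6e^{Cn\eta^2}m_T(\eta)^{1/2}.
\]
No constant depends on $T$, so
\begin{equation}\label{eq:mgf}
\sup_{t\ge0}\E e^{\eta|\bxi(t)|}\le36e^{Cn\eta^2},\qquad0\le\eta\le\eta_0.
\end{equation}
Chernoff's bound gives \eqref{eq:tail}. In particular, $\E|\bxi(t)|\le C\sqrt n$.

For \eqref{eq:suptail}, let $I=(k/n,(k+1)/n]$ and let $V$ count the fresh calls, departures and returns in $I$. As $\bz$ is Lipschitz, $|\bxi(t)-\bxi(k/n)|\le2V+C$ on $I$. The returns of the initial orbit customers contribute independent Bernoulli variables with total mean at most $C$. The rest of $V$ is
\[
\Pi(I)+\sum_j\int_{u>0}\big(\ind_I(u)+\ind_I(u+y)\big)\,N_j(du,dy).
\]
The function $f(u)=\ind_I(u)+\sum_j\nu_j(I-u)$ has integral at most $3/n$. The exponential supermartingale gives, for $0\le\eta\le1$,
\[
\E\exp\Big(2\eta V-C\eta\int f(u)\big(n+|\bxi(u)|\big)\,du\Big)\le C.
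\]
By Cauchy--Schwarz, Jensen and \eqref{eq:mgf}, $\E e^{cV}\le C$. A union bound over at most $nT+1$ intervals, together with \eqref{eq:tail}, proves \eqref{eq:suptail}.
\end{proof}

This proof does not use $p>0$. On a fixed interval $[0,T]$, the bounds \eqref{eq:kernels} hold with $h=\ind_{[0,T+1]}$ for all $p,q\in[0,1]$. This justifies the remark after Theorem~\ref{th:fluid}.

\subsection*{Appendix A.4: Proof of Theorem~\ref{th:gauss}}

The fluid rates and the densities of $F_j^0$ are bounded, so
\begin{equation}\label{eq:V}
\cV(f)\le C\int_0^\infty f(u)^2\,du.
\end{equation}
In particular, $\sigma\le C$. By \eqref{eq:linear}, $P_Q(\cdot,u)$ is Lipschitz on $[u,\infty)$ with constant $C$. Hence $\E(G(t)-G(t'))^2=O(|t-t'|)$ on bounded intervals, and the Gaussian process $G$ has a continuous version.

Fix $t>0$. For bounded measurable functions on $[0,t]$ put
\[
\|x\|:=|x(t)|+\int_0^th(t-r)|x(r)|\,dr.
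\]

\begin{lemma}\label{lem:clt}
If a functional $\Lambda$ satisfies $|\Lambda(x)-\Lambda(\tilde x)|\le\|x-\tilde x\|$ for all $x,\tilde x$, then
\[
|\E\Lambda(X_Q)-\E\Lambda(\sqrt n\,G)|\le C\log n.
\]
\end{lemma}

Theorem~\ref{th:gauss} follows from this lemma. By Lemma~\ref{lem:lip}, $\xi_Q(t)$ and $Y(t)$ are the values at $X_Q$ and $\sqrt n\,G$ of one functional, which is $C$-Lipschitz for $\|\cdot\|$. This gives the first estimate. As $\varphi_u$ is $1$-Lipschitz, it also gives $|\E\varphi_u(\xi_Q(u))-\E\varphi_u(Y(u))|\le C\log n$. Taking expectations in \eqref{eq:decomp} and using \eqref{eq:kernels} gives the second estimate.

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
We use Lindeberg's replacement method in continuous time. The smoothness that $\Lambda$ lacks is supplied by the noise of later fresh calls, one dyadic time scale at a time.

\medskip\noindent\emph{Step 1: response to an arrival.}
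Put $\psi_w:=P_Q(\cdot,w)$, and let $w\le w'\le t$. A tagged customer who starts at the station at $w$ departs by time $w'$ with probability at most $C(w'-w)$. Otherwise the customer behaves like one who starts at $w'$. Conditioning on the first departure and using \eqref{eq:kernels}, we get
\begin{equation}\label{eq:psi1}
|\psi_w(r)-\psi_{w'}(r)|\le C(w'-w)\,h(r-w'),\qquad r\ge w'.
\end{equation}
The difference is at most $1$ on $[w,w')$ and vanishes before $w$. Since $(h*h)(r)\le Ch(r/2)$,
\begin{equation}\label{eq:psi2}
\|\psi_w\|\le Ch\big(\tfrac{t-w}2\big),\qquad\|\psi_w-\psi_{w'}\|\le C(w'-w)\,h\big(\tfrac{t-w'}2\big).
\end{equation}
Let $H(r):=h((r-2)^+/2)$. Then $H\le1$ and $\int_0^\infty H\le C$.

\medskip\noindent\emph{Step 2: discretization.}
Put $N=\lfloor nt\rfloor$ and $\ell(w)=\lfloor nw\rfloor+1$. Let $\varepsilon_1,\dots,\varepsilon_N$ be the standard basis of $\mathbb R^N$, and set $\varepsilon_\ell=0$ for $N<\ell\le\infty$. For $\alpha\in\mathbb R^N$ let $\Psi\alpha:=\sum_\ell\alpha_\ell\psi_{\ell/n}$. With $\Delta(w,y):=\varepsilon_{\ell(w+y)}-\varepsilon_{\ell(w)}$, define the martingale
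\[
S_u:=\int_{w\le u}\varepsilon_{\ell(w)}\,M_0(dw)+\sum_j\int_{w\le u}\Delta(w,y)\,M_j(dw,dy),\qquad0\le u\le t,
\]
and the Gaussian vector $\hat S$ with coordinates $\sqrt n\,W(\ind_{[(\ell-1)/n,\,\ell/n)})$.

The function $\Psi S_t$ is obtained from $X_Q$ in \eqref{eq:X} by replacing each $\psi_w$ by $\psi_{\ell(w)/n}$. The departure terms at time $0$ drop out, because $M_j$ has total mass zero there. The remaining arrival, departure and return times, and their compensators, have mean densities at most $Cn$. So \eqref{eq:psi2} gives
\[
\E\|X_Q-\Psi S_t\|\le Cn\int_0^t\|\psi_w-\psi_{\ell(w)/n}\|\,dw\le C.
\]
By \eqref{eq:V} and \eqref{eq:psi1}, for every $r\le t$,
\[
\E\big(\sqrt n\,G(r)-\Psi\hat S(r)\big)^2\le Cn\int_0^t\big(\psi_w(r)-\psi_{\ell(w)/n}(r)\big)^2dw\le C.
\]
Hence $\E\|\sqrt n\,G-\Psi\hat S\|\le C$. If $N=0$ we are done. Otherwise let
\[
\zeta:=\sum_{\ell=1}^N\zeta_\ell(\varepsilon_\ell-\varepsilon_{\ell+1}),
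\]
with standard normal $\zeta_\ell$ independent of each other and of everything else. This vector is nondegenerate, and $\E\|\Psi\zeta\|\le C$ by \eqref{eq:psi2}. It remains to compare $\E\Lambda(\Psi(S_t+\zeta))$ with $\E\Lambda(\Psi(\hat S+\zeta))$.

By the definition of $\cV$, $\Cov\hat S=\Cov S_0+\int_0^t\Omega(u)\,du$, where
\[
\Omega(u):=n\lambda(u)\,\varepsilon_{\ell(u)}\varepsilon_{\ell(u)}^T+n\sum_jr_j(u,z_Q(u))\int\Delta(u,y)\Delta(u,y)^T\,\nu_j(dy).
\]
Let $\Xi_u$ be centered Gaussian with covariance $\Theta_u:=\Cov\zeta+\int_u^t\Omega(w)\,dw$, and put
\[
U(u,\alpha):=\E\Lambda\big(\Psi(\alpha+\Xi_u)\big).
\]
Let $\hat S_0$ be centered Gaussian with the covariance of $S_0$, independent of $S_0$. Our goal is
\begin{equation}\label{eq:goal}
|\E U(t,S_t)-\E U(0,\hat S_0)|\le C\log n.
\end{equation}

\medskip\noindent\emph{Step 3: derivatives of $U$.}
The function $U$ is smooth in $\alpha$ with bounded derivatives, and absolutely continuous in $u$ with $\partial_uU=-\frac12\operatorname{tr}(\Omega D^2U)$. Put $|\alpha|_u:=(\alpha^T\Theta_u^{-1}\alpha)^{1/2}$. The derivative of $\Lambda\circ\Psi$ in the direction $\alpha_1$ exists almost everywhere and is bounded by $\|\Psi\alpha_1\|$. Placing further derivatives on the Gaussian density gives, at every point,
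\begin{equation}\label{eq:ibp}
|D^2U[\alpha_1,\alpha_2]|\le\|\Psi\alpha_1\|\,|\alpha_2|_u,\qquad
|D^3U[\alpha_1,\alpha_2,\alpha_3]|\le2\|\Psi\alpha_1\|\,|\alpha_2|_u|\alpha_3|_u.
\end{equation}
The matrix $\Theta_u$ dominates both $\Cov\zeta$ and $\lambda_*\sum_{\ell>\ell(u)}\varepsilon_\ell\varepsilon_\ell^T$. Therefore $|\varepsilon_\ell-\varepsilon_{\ell+1}|_u\le1$ for all $\ell$, and $|\alpha|_u$ is at most $\lambda_*^{-1/2}$ times the Euclidean norm of $\alpha$ if $\alpha$ is supported on indices above $\ell(u)$.

For $0\le w\le t$ define
\begin{align*}
\omega_2(w)&:=H(t-w)\Big(\frac1{\sqrt n}+\frac1{\sqrt{1+n(t-w)}}\Big),\\
\omega_3(w)&:=H(t-w)\Big(\frac{\log n}n+\frac1{1+n(t-w)}\Big),
\end{align*}
and let both vanish for $t<w\le\infty$. Then
\begin{equation}\label{eq:omega}
\int\omega_2(w)\,dw\le\frac C{\sqrt n},\qquad\int\omega_3(w)\,dw\le\frac{C\log n}n.
\end{equation}
We claim that for $k=2,3$ and $w_1,\dots,w_k\ge u$,
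\begin{equation}\label{eq:deriv}
\sup_\alpha\big|D^kU(u,\alpha)[\varepsilon_{\ell(w_1)},\dots,\varepsilon_{\ell(w_k)}]\big|\le C\sum_{i=1}^k\omega_k(w_i).
\end{equation}

Take $w\ge u$ with $\ell=\ell(w)\le N$. We split $\varepsilon_\ell$ into pieces and give each piece a level. If $\ell=N$, the only piece is $\varepsilon_N=\varepsilon_N-\varepsilon_{N+1}$, of level $0$; in this case $t-w<2/n$. If $\ell<N$, choose $I$ with $2^I\le\min\{n,N-\ell\}<2^{I+1}$, and put
\[
\bar\varepsilon_{-1}=\varepsilon_\ell,\qquad\bar\varepsilon_i=2^{-i}(\varepsilon_{\ell+1}+\dots+\varepsilon_{\ell+2^i}),\quad0\le i\le I.
\]
The pieces are $\bar\varepsilon_{i-1}-\bar\varepsilon_i$, of level $i$ for $0\le i\le I$, and $\bar\varepsilon_I$, of level $I$. There are at most two pieces of each level. By the bounds on $|\cdot|_u$ above, a piece $\alpha$ of level $i$ has $|\alpha|_u\le C2^{-i/2}$. All grid times involved lie in $[w,\min\{t,w+2\}]$, so \eqref{eq:psi2} gives
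\[
\|\Psi(\bar\varepsilon_{i-1}-\bar\varepsilon_i)\|\le C\frac{2^i}nH(t-w),\qquad\|\Psi\bar\varepsilon_I\|\le CH(t-w).
\]
Also $2^I\le n$, and $2^{-I}\le C/n+C/(1+n(t-w))$ because $n(t-w)<N-\ell+2$. In both cases it follows that
\begin{equation}\label{eq:pieces}
\sum_{\text{pieces }\alpha}2^{-(k-1)\,\mathrm{level}(\alpha)/2}\,\|\Psi\alpha\|\le C\omega_k(w),\qquad k=2,3.
\end{equation}
Expand each argument in \eqref{eq:deriv} into its pieces. In each term, use the symmetry of $D^kU$ to apply \eqref{eq:ibp} with a piece of lowest level, say $i$, as $\alpha_1$. For each other argument, the sum of $|\cdot|_u$ over its pieces of level at least $i$ is at most $C2^{-i/2}$. Now \eqref{eq:pieces} gives \eqref{eq:deriv}.

\medskip\noindent\emph{Step 4: replacement on $(0,t]$.}
Apply It\^o's formula to $U(u,S_u)$ and expand each jump to second order. The first-order terms are compensated. If the departure rates were $nr_j(u,z_Q(u))$, the second-order terms would cancel $\partial_uU$. The true rates differ from these by at most $C|\xi_Q(u)|$, and all rates are at most $C(n+|\xi_Q(u)|)$. With $\hat\omega_k(u):=\omega_k(u)+\sum_j\int\omega_k(u+y)\,\nu_j(dy)$, estimate \eqref{eq:deriv} therefore gives
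\[
|\E U(t,S_t)-\E U(0,S_0)|\le C\int_0^t\Big(\E|\xi_Q(u)|\,\hat\omega_2(u)+\big(n+\E|\xi_Q(u)|\big)\hat\omega_3(u)\Big)du.
\]
We have $\int\hat\omega_k\le3\int\omega_k$ and $\E|\xi_Q(u)|\le C\sqrt n$. By \eqref{eq:omega}, the right-hand side is at most $C\log n$.

\medskip\noindent\emph{Step 5: replacement at time $0$.}
Write $S_0=\sum_iV_i$, with $V_i=\varepsilon_{\ell(\Gamma_i)}-\E\varepsilon_{\ell(\Gamma_i)}$, where the $\Gamma_i$ are the at most $Cn$ independent initial return times. We use Gaussian interpolation, as in \citet{rollin}. Let $V_i'$ be independent copies of the $V_i$, and put $S^\vartheta=\sqrt\vartheta\,S_0+\sqrt{1-\vartheta}\,\hat S_0$. Gaussian integration by parts gives, for $0<\vartheta<1$,
\[
\frac d{d\vartheta}\E U(0,S^\vartheta)=\frac12\sum_i\E\Big(\vartheta^{-1/2}DU(0,S^\vartheta)[V_i]-D^2U(0,S^\vartheta)[V_i',V_i']\Big).
\]
Expand the $i$-th term around $S^\vartheta-\sqrt\vartheta\,V_i$, which is independent of $(V_i,V_i')$. The first-order term has mean zero, and the two second-order terms have equal means. The remainders are third derivatives in the directions $V_i$ and $V_i'$. By \eqref{eq:deriv} and trilinearity, their mean absolute value is at most $C\E\omega_3(\Gamma_i)$. This is at most $C(\log n)/n$ by (A3) and \eqref{eq:omega}. Summing over $i$ and integrating over $\vartheta$ gives $|\E U(0,S_0)-\E U(0,\hat S_0)|\le C\log n$. Together with Step 4 this proves \eqref{eq:goal}.
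\end{proof}

\subsection*{Appendix A.5: Proof of Theorem~\ref{th:bias}}

\begin{proof}
Put $\varrho(u):=\E\varphi_u(\xi_Q(u))\ge0$ and $J_n:=\sup_t\int_t^{t+1}\varrho(u)\,du$. We first show that
\begin{equation}\label{eq:equiv}
cJ_n\le\cE_n\le CJ_n.
\end{equation}
By \eqref{eq:decomp},
\begin{equation}\label{eq:mean}
\E\bxi(t)=\int_0^t\bka(t,u)\varrho(u)\,du,
\end{equation}
so the upper bound follows from \eqref{eq:window} and \eqref{eq:kernels}. The entries of $\bka$ can change sign, so for the lower bound we use the flow equation of the redial orbit instead. By \eqref{eq:ratediff},
\[
\E\xi_{RD}(t)=p\theta\int_0^t\big(1-F_{RD}(t-u)\big)\big(b_0(u)\E\xi_Q(u)+\varrho(u)\big)\,du.
\]
As $p>0$ and $F_{RD}$ has a finite mean, $\int_0^t(1-F_{RD}(t-u))\varrho(u)\,du\le C\cE_n$ for all $t$. Choose $\epsilon>0$ with $F_{RD}(\epsilon)\le1/2$. Then the integral of $\varrho$ over any interval of length $\epsilon$ is at most $C\cE_n$, and \eqref{eq:equiv} follows.

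Integrating \eqref{eq:tail} over $x\ge n|d(u)|$ gives
\begin{equation}\label{eq:rho}
\varrho(u)\le C\sqrt n\exp\big(-cn\min\{d(u)^2,|d(u)|\}\big).
\end{equation}
With \eqref{eq:equiv} this proves \eqref{eq:upper}. Since $\sigma\le C$, the bound \eqref{eq:rho} also holds for $g_n$.

Next, \eqref{eq:decomp} and $\varphi_u\ge0$ give $\E|\xi_Q(u)-X_Q(u)|\le CJ_n\le C\cE_n$. By the symmetry of the normal law, $g_n(u)=\E\varphi_u(\sqrt n\,G(u))$. Lemma~\ref{lem:clt} at time $u$, with $\Lambda(x)=\varphi_u(x(u))$, therefore yields
\begin{equation}\label{eq:rhog}
|\varrho(u)-g_n(u)|\le C_1(\cE_n+\log n)
\end{equation}
for a constant $C_1$. If $|d(u)|>C_2\sqrt{(\log n)/n}$ with a large enough constant $C_2$, then $\varrho(u)$ and $g_n(u)$ are both at most $C/n$ by \eqref{eq:rho}. At the other times we use \eqref{eq:rhog}. Subtracting \eqref{eq:R} from \eqref{eq:mean} and applying \eqref{eq:window} proves \eqref{eq:corr}.

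Finally, $P_Q(u,w)\ge e^{-(\mu+\theta)(u-w)}$ for $w\le u$, so
\begin{equation}\label{eq:sigma}
\sigma^2(u)\ge\lambda_*\int_0^ue^{-2(\mu+\theta)w}\,dw.
\end{equation}
Hence there is $c_1>0$, depending on $t_0$, such that $g_n(u)\ge c_1\sqrt n$ whenever $u\ge t_0$ and $|d(u)|\le n^{-1/2}$. If $C_1(\cE_n+\log n)\le c_1\sqrt n/2$, then $\varrho(u)\ge c_1\sqrt n/2$ at these times by \eqref{eq:rhog}, and \eqref{eq:lower} follows from \eqref{eq:equiv}. Otherwise $\cE_n\ge c_1\sqrt n/(4C_1)$ for $n\ge n_0$, and \eqref{eq:lower} holds because $\cT\le1$.
\end{proof}

\subsection*{Appendix A.6: Proofs of Theorem~\ref{th:five} and Proposition~\ref{prop:single}}

We first verify \eqref{eq:markov}. The tagged customer is now a Markov chain whose forward equation has the matrix $A$. So $\bP=\Phi\be_Q$ and $\mathbf O_j=p_j\Phi\be_j$, and \eqref{eq:kappa} gives $\bka=\Phi\bv$. Let $\mathbf M$ be the martingale part of the Markov process $\bZ$ in its own filtration. By \eqref{eq:ratediff},
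\[
d\bxi=\big(A\bxi+\varphi_t(\xi_Q)\bv\big)\,dt+d\mathbf M.
\]
Comparison with \eqref{eq:decomp} shows that $\bX(t)=\int_0^t\Phi(t,u)\,d\mathbf M(u)$. Since $\E|\bxi(u)|\le C\sqrt n$, the martingale isometry gives $n^{-1}\Var X_Q(t)\to\Sigma_{QQ}(t)$ from this formula, and $n^{-1}\Var X_Q(t)\to\sigma^2(t)$ from \eqref{eq:X}. Thus $\sigma^2=\Sigma_{QQ}$. In particular $\sigma$ is continuous, and it is positive on $(0,\infty)$ by \eqref{eq:sigma}.

\begin{proof}[Proof of Theorem~\ref{th:five}(a) and (b)]
Work on the closure of the $i$-th interval, with $d=z_Q-s_i$, and put
\[
\beta=\lambda_i-(1-q)\mu s_i,\qquad y_{RD}=\delta_{RD}z_{RD},\qquad y_{RC}=\delta_{RC}z_{RC}-q\mu s_i.
\]
The sign of $\beta$ is that of $\hat\rho_i-1$. The fluid equations become
\begin{equation}\label{eq:ode}
\begin{gathered}
d'=\beta+y_{RD}+y_{RC}-\theta d^++\mu d^-,\\
y_{RD}'=\delta_{RD}(p\theta d^+-y_{RD}),\qquad y_{RC}'=-\delta_{RC}(q\mu d^-+y_{RC}).
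\end{gathered}
\end{equation}
They have a constant solution, in which $d$ equals $\beta/((1-p)\theta)$ if $\beta\ge0$ and $\beta/((1-q)\mu)$ if $\beta\le0$. By Lemma~\ref{lem:basic}(a), applied from time $t_{m-1}$, the fluid path converges to the constant solution of the last interval. So $d(\infty)$ exists and has the sign of $\hat\rho_m-1$.

Suppose that $d(\tau)=0$, and define
\[
\chi(w):=\beta+y_{RD}(\tau)e^{-\delta_{RD}w}+y_{RC}(\tau)e^{-\delta_{RC}w}.
\]
Take $w$ small, of either sign, with $\tau+w$ in the interval, and let $d^*(w)$ be the maximum of $|d|$ between $\tau$ and $\tau+w$. Solving the last two equations of \eqref{eq:ode} by variation of constants and integrating the first, we get
\begin{equation}\label{eq:local}
d(\tau+w)=\int_0^w\chi(r)\,dr+O\big(|w|\,d^*(w)\big).
\end{equation}
For small $|w|$ this implies $d^*(w)\le2\big|\int_0^w|\chi(r)|\,dr\big|$. If $\chi\equiv0$, then $\beta=0$ and $d$ vanishes near $\tau$ in the interval. Otherwise $\chi(0),\chi'(0),\chi''(0)$ are not all zero, because
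\[
\chi'''+(\delta_{RD}+\delta_{RC})\chi''+\delta_{RD}\delta_{RC}\,\chi'=0.
\]
Let $k\in\{1,2,3\}$ be least with $\chi^{(k-1)}(0)\ne0$. Then $d^*(w)=O(|w|^k)$, and \eqref{eq:local} gives
\begin{equation}\label{eq:order}
d(\tau+w)=\frac{\chi^{(k-1)}(0)}{k!}\,w^k+O(|w|^{k+1}).
\end{equation}
In particular, $d$ can vanish on a subinterval of positive length only if $\hat\rho_i=1$.

If the path lingers, then $\cT(n^{-1/2},\epsilon)$ is bounded away from zero for some $\epsilon>0$. Part (a) follows from \eqref{eq:upper} and \eqref{eq:lower}.

Suppose that it does not linger. By \eqref{eq:order} the zeros in each closed interval are isolated, and $d(0)\ne0\ne d(\infty)$. So there are finitely many contacts, each of order at most $3$, and $|d|$ is bounded away from zero outside any one-sided neighborhoods of them. If there are none, \eqref{eq:upper} is exponentially small. Otherwise $\cT(x,\epsilon)\asymp x^{1/K}$ as $x\downarrow0$, for each small $\epsilon\ge0$, and the supremum in \eqref{eq:upper} is $O(n^{-1/(2K)})$. Theorem~\ref{th:bias} gives the stated orders of $\cE_n$ and $\cE_n^*$.

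Since $\cE_n^*=o(n^{(K-1)/(2K)})$, it suffices to prove \eqref{eq:limit} for $\bR^{(n)}(t)$. Times away from the contacts contribute an exponentially small amount to \eqref{eq:R}. Near a contact at $\tau<t$ of order $k$ and coefficient $a$, substitute $u=\tau\pm n^{-1/(2k)}x$. Then
\[
n^{-1/2}g_n(u)\to\E\big(\sigma(\tau)\cN-ax^k\big)^+,
\]
and on a small fixed neighborhood the left side is dominated by $\E(C\cN-ax^k/2)^+$, which is integrable in $x$. The contribution of this contact, divided by $n^{(k-1)/(2k)}$, thus converges to $\Phi(t,\tau)\bv$ times
\[
\int_0^\infty\E\big(\sigma(\tau)\cN-ax^k\big)^+dx=\frac{k\,\E|\cN|^{1+1/k}}{2(k+1)}\,\frac{\sigma(\tau)^{1+1/k}}{a^{1/k}}.
\]
Summing over the contacts proves \eqref{eq:limit}.
\end{proof}

The remaining proofs use one more property of \eqref{eq:ode}. At a time $\tau$ in the last interval,
\begin{equation}\label{eq:noreturn}
d(\tau)=y_{RD}(\tau)=0,\quad\beta>0,\quad\beta+y_{RC}(\tau)\ge0
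\quad\Longrightarrow\quad d>0\text{ on }(\tau,\infty).
\end{equation}
Indeed, $\chi(w)>0$ for all $w>0$, so $d>0$ just after $\tau$ by \eqref{eq:order}. At a first later zero $\tau+w$ we would have $d'=\chi(w)+y_{RD}(\tau+w)>0$, which is impossible.

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Until $z_Q$ reaches $s$ the equations are linear, $z_{RD}=0$, and $\bz'(t)=\lambda\Phi(t,0)\be_Q=\lambda\bP(t,0)$. So $z_Q'>0$ on this stretch, and $z_{RC}'>0$ for $t>0$ if $q>0$. Since $d(\infty)>0$, there is a first time $\tau$ with $d(\tau)=0$, and $\beta+y_{RC}(\tau)=z_Q'(\tau)>0$. By \eqref{eq:noreturn} it is the only such time. It gives two contacts of order $1$, each with coefficient $z_Q'(\tau)$. Substitution shows that $\Sigma=\operatorname{diag}(\bz)$ solves the covariance equation on $[0,\tau]$, so $\sigma^2(\tau)=s$. The claims now follow from Theorem~\ref{th:five}(b) with $K=1$.
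\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:five}(c)]
Start empty, with one interval. If $\hat\rho<1$, then $z_Q$ increases to $\lambda/((1-q)\mu)<s$ and there is no contact. If $\hat\rho=1$, the path lingers. If $\hat\rho>1$, then $K=1$ by Proposition~\ref{prop:single}.

For the other two cases, follow a path with $\hat\rho_1>1$ and crossing time $\tau$ up to a time $t_1>0$, and then switch to
\[
s_2=z_Q(t_1),\qquad\lambda_2=\mu s_2-\delta_{RD}z_{RD}(t_1)-\delta_{RC}z_{RC}(t_1).
\]
In the variables of the second interval, $d(t_1)=0$ and $\beta=-y_{RD}(t_1)-y_{RC}(t_1)$, so $\chi(0)=0$. Moreover $\chi'(0)=-f(t_1)$, where, along the first path,
\[
f:=\delta_{RD}^2z_{RD}+\delta_{RC}\big(\delta_{RC}z_{RC}-q\mu z_Q\big).
\]
We check below that $\beta>0$. This ensures that $\lambda_2>0$ and that the path does not linger.

On $(0,\tau]$ we have $f=-\delta_{RC}z_{RC}'<0$. If $t_1<\tau$, then $y_{RD}(t_1)=0$ and $\beta=z_{RC}'(t_1)>0$, and the contact at $t_1$ has order $2$. By \eqref{eq:noreturn} there is no other contact, so $K=2$.

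Along the first path, $f(\infty)=(p\theta\delta_{RD}-q\mu\delta_{RC})\,d(\infty)>0$. So we can choose $t_1>\tau$ with $f(t_1)=0$. Then $y_{RD}(t_1)>0$ and $\beta=(\delta_{RD}/\delta_{RC}-1)\,y_{RD}(t_1)>0$. Thus $\chi(0)=\chi'(0)=0$ while $\chi\not\equiv0$, and $K=3$.
\end{proof}

\end{document}
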